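# Sparse FFT for Functions Whose Frequency Support Has a Short Dyadic Description

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive a randomized, adaptive sparse Fourier transform whose sampling complexity is governed by the description length of the frequency support. Let $f$ be a trigonometric polynomial with frequencies in $\{0,\dots,N-1\}^d$ and $L^2$-norm at most 1, which can be evaluated at arbitrary points. For a frequency set $S$, let $H(S)$ count the dyadic cells of all sizes that meet $S$. Given $H$, $\varepsilon$ and $\delta$, the algorithm approximates $f$, with probability at least 0.95, to within $\delta$ plus $1+\varepsilon$ times the best $L^2$-error achievable on any support with $H(S)\le H$. It uses $\mathcal O(\varepsilon^{-3}H\log^4\Lambda)$ samples and $H\Lambda^{\mathcal O(1)}$ arithmetical operations, where $\Lambda\asymp d\log N+\log(1/\delta)+1/\varepsilon$. For fixed $\varepsilon$, $\delta\le1/4$ and $2d\log_2N\le H\le N^d$, the number of samples is optimal up to the factor $\log^4\Lambda$. The same algorithm covers unions of intervals, sparsely filled intervals, clusters nested over many scales and connected sets of unknown shape.

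**Keywords.** sparse FFT, structured sparsity, adaptive sampling, rank-1 lattices

**AMS Subject Classification.** 65T50, 42A16, 94A12, 68W20

## 1 Introduction

Sparse Fourier transforms approximate the $k$ dominant Fourier coefficients of a function with bandwidth $N$ from far fewer than $N$ samples. In the presence of noise, $\mathcal O(k\log N)$ samples suffice [11], and a runtime of $k\log^{\mathcal O(1)}N$ is possible [8, 9]. For recent work in arbitrary dimension see [6]. The factor $\log N$ pays for locating each frequency separately, and for unstructured supports and samples on the Nyquist grid it is nearly unavoidable [9]. When the frequencies form clusters, they share most of their digits, and one would like to pay for each shared digit only once.

For one support interval of length $B$, Bittens [2] gave a deterministic method with $\mathcal O\big(B\frac{\log^2(N/B)}{\log\log(N/B)}\big)$ samples, and Plonka and Wannenwetsch [14] an adaptive one with $\mathcal O(B+\log N)$ samples. The conclusion of [2] asks which other types of support can be treated efficiently. For $n$ blocks of length $B$, Bittens, Zhang and Iwen [3] need $\mathcal O(Bn^2\log^4N)$ deterministic samples. Cevher, Kapralov, Scarlett and Zandieh [5] obtain the adaptive bound
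$$\mathcal O\big((nB+n\log(1+n)\log N)\log \mathrm{SNR}\big)$$
up to doubly logarithmic factors, where SNR is the signal-to-noise ratio. They also show that nonadaptive grid sampling gains essentially nothing from block structure. Bands off the integer grid are treated in [4], up to polylogarithmic factors. All these bounds charge for every position of a block, whether it is occupied or not.

With Gaussian measurements much more is known. For any family $\mathcal M$ of $k$-element supports, $\mathcal O(k+\log|\mathcal M|)$ measurements suffice (see [1, 10]). To our knowledge, Fourier analogues of this bound have been available only for arbitrary supports and for blocks.

In this paper we prove such an analogue for clustering at all scales and in every dimension. The dyadic cells that meet a set $S$ form a binary tree with $H(S)$ nodes, so $S$ can be written down with $2H(S)$ bits. Theorem 3.5 shows that, for fixed $\varepsilon$,
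$$\mathcal O\big(H\,(\log\log(N^d/\delta))^4\big)$$
adaptive samples suffice to compete with all supports with $H(S)\le H$, up to a factor $1+\varepsilon$ and an additive error $\delta$. The runtime is nearly linear in $H$. The algorithm knows neither the shape of the clusters nor the noise level. Omitting the doubly logarithmic factor, we obtain the following bounds in §4.

| Frequency support | Samples |
|---|---|
| $n$ intervals of total length $K$ | $K+n\log N$ |
| $k$ frequencies inside $n$ intervals of length $B$ | $k\log(2+nB/k)+n\log N$ |
| $k$-point Cantor set with fixed ratio | $k+\log N$ |
| $n$ connected sets of total size $k$ in $\mathbb Z^d$, $d$ fixed | $k+n\log N$ |

Already the first line removes the factors $\log(1+n)$ and $\log\mathrm{SNR}$ from the bound in [5], up to doubly logarithmic terms. Like [2, 3], and unlike [5], we evaluate $f$ at points of our choice rather than on the Nyquist grid. The noise is the part of $f$ outside the support, and it is arbitrary within the bandwidth.

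The main idea is to determine the digits of the frequencies from the least significant one upwards. Once the low digits are known, a hash value reveals which frequencies share all remaining digits. These frequencies are merged and from then on located as one object. For a single interval this resembles the periodization method of [14]. Importance sampling was used for blocks in [5], and our sampling density is the one from weighted least squares [7]. To handle large signal-to-noise ratios we reuse filtered samples as in [11, 13], and we let weak frequencies inherit digits from strong neighbors.

In §2 we fix the notation and collect the sampling tools. The algorithm is developed and analyzed in §3. Examples and a lower bound follow in §4.

## 2 Preliminaries and Required Technical Background

### 2.1 Preliminaries

Let $N\ge2$ be a power of 2, $I:=\{0,\dots,N-1\}^d$, $L:=d\log_2N$ and $e(t):=e^{2\pi it}$. We identify a function
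$$r(x)=\sum_{\omega\in I}r_\omega\, e(\omega\cdot x),\qquad x\in\mathbb T^d=\mathbb R^d/\mathbb Z^d,$$
with its coefficient vector. Thus $\|r\|$ is both the Euclidean norm and the $L^2$-norm, $\|r\|_\infty:=\max_\omega|r_\omega|$, and $r_S$ is the restriction to a frequency set $S$. Real arithmetic, comparisons, evaluations of $e(\cdot)$ and random numbers have unit cost.

We number the coordinates $j=0,\dots,d-1$, with unit vectors $\mathbf e_j$. For $i=td+j$, let $\beta_i(\omega)$ be the binary digit of weight $2^t$ in coordinate $j$, and let $\tau_i:=2^{-t-1}\mathbf e_j$. Let $\omega^{<l}$ be the vector that retains only the digits with index $i<l$, and put $\omega^{\ge l}:=\omega-\omega^{<l}$. Then
$$e(\omega\cdot\tau_i)=(-1)^{\beta_i(\omega)}\,e(\omega^{<i}\cdot\tau_i).\tag{1}$$
Let $G_l\subset\mathbb T^d$ be the group generated by $\tau_0,\dots,\tau_{l-1}$. If $a=a^{<l}$, the mean of $e((\omega-a)\cdot\tau)$ over $\tau\in G_l$ is 1 if $\omega^{<l}=a$ and 0 otherwise.

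**Definition 2.1** (Dyadic description length)**.** A *cell of level* $l\in\{0,\dots,L\}$ is a nonempty set $\{\omega\in I:\omega^{\ge l}=q\}$, which we identify with its corner $q$. For $S,U\subset I$, let $n_l(S|U)$ be the number of cells of level $l$ that meet $S$ but not $U$. We set
$$H(S|U):=\sum_{l=0}^Ln_l(S|U),\qquad H(S):=H(S|\emptyset).$$

Clearly $|S|\le H(S)<2N^d$. Since $n_l(S|U)$ is nonincreasing in $l$,
$$\sum_{j:\,2^j-1\le L}2^j\,n_{2^j-1}(S|U)\le2H(S|U).\tag{2}$$

Throughout, $1\le H\le2N^d$ is an integer and $\varepsilon,\delta\in(0,1)$. We put
$$\Lambda:=\big\lceil C_0\big(L+\log_2\tfrac1\delta+\tfrac1\varepsilon\big)\big\rceil,\quad s:=H\Lambda^{-6},\quad P:=H\Lambda^{10},\quad\kappa:=H^{-1}\Lambda^{-9}.$$
The absolute constant $C_0$ is chosen last and sufficiently large; the constants $C_1,\dots,C_4$ below do not depend on it. The number $s$ may be smaller than 1.

Medians of complex numbers are taken separately in the real and imaginary parts. Suppose that each of $n$ independent estimates, $n$ odd, has error at most $a$ with probability at least $3/4$. By Hoeffding's inequality, a majority of them has error at most $a$ except with probability $e^{-n/8}$, and then the median has error at most $\sqrt2a$. We let $\rho$ be the smallest odd integer with $e^{-\rho/8}\le\Lambda^{-40}$, so $\rho=\mathcal O(\log\Lambda)$.

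### 2.2 Sampling on Shifted Lattices

A *random lattice with parameter* $P'$ consists of a uniformly random prime $p\in(P',2P']$ and a uniformly random $v\in\mathbb Z_p^d$. Unless stated otherwise, $P'=P$. As in [12, 15], it defines a hash function $h(\omega):=v\cdot\omega\bmod p$ and the *buckets*
$$Y_b(x):=\sum_{h(\omega)=b}r_\omega e(\omega\cdot x)=\frac1p\sum_{t\in\mathbb Z_p}r(x+tv/p)\,e(-bt/p),\qquad b\in\mathbb Z_p.\tag{3}$$
For uniform $x$ we have $\mathbb E\|Y(x)\|^2=\|r\|^2$.

Replacing the average in (3) by an average over $m$ independent uniform indices $t$ gives the *$m$-point estimate* of $Y_b(x)$. It is unbiased and has variance at most $\|Y(x)\|^2/m$. Hence the median of $n$ such estimates has error at most
$$3\|Y(x)\|/\sqrt m,\quad\text{except with probability }e^{-n/8}.\tag{4}$$

One FFT of length $p$ computes the estimates for all $b$. One FFT also evaluates a known sparse polynomial on a shifted lattice. Below, $r$ is always $f$ minus a known polynomial with $H\Lambda^{\mathcal O(1)}$ terms. Each sample of $r$ therefore costs one sample of $f$, and each shifted lattice costs $H\Lambda^{\mathcal O(1)}$ operations.

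A *design of size $m$* consists of the points $x_i=x+t_iv/p$, $i=1,\dots,m$, for a random lattice, a uniform $x$ and independent uniform $t_i$.

**Lemma 2.2.** *(i) If $0\ne\xi\in\mathbb Z^d\cap(-N,N)^d$, then $h(\xi)=0$ with probability at most $C_1L/P'$. For $P'=P$ this is at most $\kappa$.*

*(ii) If $\varphi$ is a trigonometric polynomial with frequencies in $(-N,N)^d$, a design of size $m$ satisfies*
$$\mathbb E\Big|\frac1m\sum_i\varphi(x_i)-\varphi_0\Big|^2\le\Big(\frac1m+\kappa\Big)\|\varphi\|^2.$$

*Proof.* By Chebyshev's estimates there are $\Omega(P'/\log P')$ primes in $(P',2P']$. At most $\log N/\log P'$ of them divide a given nonzero coordinate of $\xi$. For every other prime, $h(\xi)$ is uniform. This proves (i).

Averaging over $x$ turns the left side of (ii) into $\sum_{\xi\ne0}|\varphi_\xi|^2\,\mathbb E|m^{-1}\sum_ie(t_ih(\xi)/p)|^2$. Given the lattice, the last expectation is $1/m$ if $h(\xi)\neq0$ and 1 otherwise. □

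In particular, for a random lattice and uniform $x$,
$$\mathbb E\,|Y_{h(\omega)}(x)-r_\omega e(\omega\cdot x)|^2\le(C_1L/P')\,\|r\|^2.\tag{5}$$

### 2.3 Reconstruction Procedure for Dominant Frequencies

Let $A\ne0$, and let $\phi$ and $\phi'$ approximate $Ae(\omega\cdot x)$ and $Ae(\omega\cdot(x+\tau_i))$ to within $|A|/2$. Both arguments are then accurate to within $\pi/6$, so (1) gives
$$\operatorname{sign}\operatorname{Re}\big(\phi'\,\overline\phi\;e(-\omega^{<i}\cdot\tau_i)\big)=(-1)^{\beta_i(\omega)}.\tag{6}$$
This rule finds the digits of $\omega$ one after another. It yields the following routine of a standard type (cf. [8, 9, 12]), which we only use for a small number of exceptional frequencies.

**Lemma 2.3.** *With $\mathcal O(s\Lambda^4)$ samples and $H\Lambda^{\mathcal O(1)}$ operations one can compute $z$ such that $\|r-z\|_\infty\le\|r\|/\sqrt s$ with probability at least $1-\Lambda^{-2}$.*

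*Proof.* If $s<1$, take $z=0$. Otherwise let $P':=\lceil8C_1s(L+1)^2\rceil$. Draw a lattice and a uniform $x$, and compute $Y(x)$ and all $Y(x+\tau_i)$ exactly. Apply (6) to every bucket to obtain a candidate frequency.

By (5) and Markov's inequality, each $\omega$ with $|r_\omega|>\|r\|/\sqrt s$ becomes a candidate with probability at least $1/2$. There are at most $s=e^{\mathcal O(\Lambda)}$ such frequencies. Hence $\mathcal O(\Lambda)$ repetitions find all of them, except with probability $\Lambda^{-2}/2$.

For each candidate, let $z_\omega$ be the median of $Y_{h(\omega)}(x)e(-\omega\cdot x)$ over $\mathcal O(\Lambda)$ new lattices and shifts. By (5), all these medians have error at most $\|r\|/\sqrt s$, except with probability $\Lambda^{-2}/2$. □

## 3 Recovery of Functions with Clustered Frequency Support

### 3.1 Locating Clusters

Algorithm 1 maintains a list of at most $M$ pairs $(b,a)$ with distinct buckets $b$. At level $l$, the label $a=a^{<l}$ is a guess for the low digits of a frequency in bucket $b$. We call
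$$y:=b-h(a)\in\mathbb Z_p$$
the *key* of the pair. If $(b,a)=(h(\omega),\omega^{<l})$, then $y=h(\omega^{\ge l})$. Frequencies in one cell therefore have the same key, although the cell itself is still unknown.

---

**Algorithm 1** $\mathrm{Locate}(r,U,M,\alpha)$

**Input:** Function $r$, set $U$ of known frequencies, budget $M$, accuracy $\alpha$.
**Output:** Set $\Omega$ of at most $M$ frequencies.

Put $J:=\lceil\log_2(L+1)\rceil$, $\eta:=\alpha/J$ and $\Omega:=\emptyset$. Draw one random lattice, to be used throughout.

**Initialization.** For a uniform $x$, estimate $Y(x)$ by the median of $\rho$ independent $9M$-point estimates. List the pairs $(b,0)$ for the $M$ estimates of largest modulus.

**For** $j=0,\dots,J-1$, with $g:=2^j$ and $l:=g-1$:

1. *Inheritance.* If the key of $(b,a)$ equals $h(q)$ for some cell $q$ of level $l$ that meets $U$, choose one such $q$, add $q+a$ to $\Omega$ and delete the pair.

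2. *Templates.* Draw a new uniform $x$ and $\lceil\eta^{-2}\rceil$ independent uniform $\tau\in G_l$. For each $\tau$, form a new $M$-point estimate $\widehat Y(x+\tau)$. For each pair $(b,a)$, let $w_b$ be the average of the numbers $\widehat Y_b(x+\tau)\,e(-a\cdot(x+\tau))$.

3. *Pruning.* Group the pairs by key. Keep the $\lfloor M/g\rfloor$ groups with the largest $\sum|w_b|^2$, or all groups if there are fewer. Split each into as few *packets* of at most $g$ pairs as possible, and delete packets on which $w$ vanishes. If no packet remains, return $\Omega$.

4. *Decoding.* For $i=l,\dots,\min(l+g,L)-1$, draw $\rho$ uniform points $z$, and take the measurement described below at each $z$ and $z+\tau_i$. For each packet, determine digit $i$ by a majority vote with (6). The vector $\omega^{<i}$ in (6) consists of the digits found for this packet in the current phase. At the end of the phase, append these digits to all labels in the packet.

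Add the labels of the remaining pairs to $\Omega$ and return $\Omega$.

---

To describe the measurement, let $n\le2M/g$ be the number of packets, and let $w_\pi$ be the restriction of $w$ to a packet $\pi$. Define
$$\Psi_\pi(z):=\sum_{(b,a)\in\pi}w_b\,e(a\cdot z),\qquad D(z):=\frac1n\sum_\pi\frac{|\Psi_\pi(z)|^2}{\|w_\pi\|^2}.$$
The values $h(a)$ within a packet are distinct. Thus, with $z_t:=z+tv/p$, the numbers $D(z_t)/p$ form a probability distribution on $\mathbb Z_p$.

We draw $m:=\lceil2M/(g\eta)\rceil$ independent indices $t$ from this distribution and use them for all packets. For a packet with key $y$, the *measurement at $z$* is the average of
$$r(z_t)\,\overline{\Psi_\pi(z_t)}\,e(-yt/p)\,/\,D(z_t).$$
By (3), it is an unbiased estimate of
$$\Phi_\pi(z):=\sum_{(b,a)\in\pi}\overline{w_b}\,e(-a\cdot z)\,Y_b(z).$$
Its variance, averaged over $z$, is at most $\|w_\pi\|^2V_\pi/m$, where
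$$V_\pi:=\int_{D>0}\frac{|r|^2\,|\Psi_\pi|^2}{\|w_\pi\|^2D}\,dz,\qquad\sum_\pi V_\pi\le n\|r\|^2.\tag{7}$$
The quantity $V_\pi$ is the same for all digits of a phase. A packet exposed to strong noise will therefore be charged once per phase, rather than once per digit.

**Proposition 3.1.** *Let $\Lambda^{-1}\le\alpha\le1$ and $|U|\le2H$, and let $M$ be a positive integer with $s/2\le M\le H\Lambda$. Algorithm 1 uses $\mathcal O(\alpha^{-2}M\log^3\Lambda)$ samples and $H\Lambda^{\mathcal O(1)}$ operations. For every $S\subset I$ with*
$$|S|+H(S|U)\le\alpha M,\tag{8}$$
*its output satisfies $\mathbb E\|r_{S\setminus\Omega}\|^2\le C_2\alpha\|r\|^2$.*

*Proof.* The initialization needs $\mathcal O(\rho M)$ samples, and each of the $J=\mathcal O(\log\Lambda)$ phases needs $\mathcal O(M\eta^{-2}+\rho M\eta^{-1})$. Expanding the squares writes $D$ as a sum of at most $Mg$ exponentials, so one FFT gives all $D(z_t)$. A second FFT, applied to the weighted samples, gives the measurements of all packets after $\mathcal O(Md)$ further operations. This proves the cost bounds.

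We may assume $\|r\|=1$. Note that $M\kappa\le\Lambda^{-8}\le\eta^4$. Call $\omega$ *tracked* at level $l$ if $(h(\omega),\omega^{<l})$ is on the list. The *loss* of a step is the sum of $|r_\omega|^2$ over those $\omega\in S$ that cease to be tracked without entering $\Omega$. Frequencies that are still tracked after the last phase enter $\Omega$, so it suffices to bound the expected losses.

*Initialization.* Condition on the lattice and $x$, and put $a_0:=\|Y(x)\|/\sqrt M$. By (4), each estimate has error at most $a_0$ except with probability $\Lambda^{-40}$. Fix $\omega\in S$. Since $p/M\le4\Lambda^{16}$, with probability at least $1-\eta$ the estimate for $h(\omega)$ is this accurate and at most $M/2$ others are not.

In that event, fewer than $M$ estimates exceed $3a_0$, because at most $M/4$ entries of $Y(x)$ exceed $2a_0$. So $\omega$ is missed only if $|Y_{h(\omega)}(x)|\le4a_0$. By (5), the expected energy of the missed elements of $S$ is at most
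$$\eta+|S|(32/M+2\kappa)\le35\alpha.$$

*Collisions.* Fix a phase. Let $\mathcal E(q)$ be the sum of $|r_\omega|^2$ over the cell $q$. Let $\mathcal C_l$ be the sum of $\mathcal E(q)\mathcal E(q')$ over ordered pairs of distinct cells of level $l$ with $h(q)=h(q')$. By Lemma 2.2, $\mathbb E\,\mathcal C_l\le\kappa$.

For each $y$, let $q_y$ be a cell of largest energy with hash value $y$, and let $N_y$ be the total energy of the other such cells. If no cell has hash value $y$, the coefficients $r_{q_y+a}$ below are read as zero. The contribution of $y$ to $\mathcal C_l$ is at least $N_y^2$. The list has at most $M$ keys, so however it was formed,
$$\mathbb E\sum_{\text{listed }y}N_y\le\mathbb E\sqrt{M\mathcal C_l}\le\eta^2.\tag{9}$$
We count all tracked frequencies outside the cells $q_y$ as lost, at an expected cost of at most $\eta^2$.

*Step 1.* A frequency is lost here only if its cell has the same hash value as a different cell that meets $U$. This has probability at most $|U|\kappa\le\eta$. Afterwards no tracked frequency lies in a cell that meets $U$.

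*Step 2.* Given $x$, the mean of $w_b$ is $\sum_{h(q)=y}r_{q+a}e(q\cdot x)$, where $q$ runs over cells of level $l$. Averaged over $x$, its variance is at most $\eta^2(\|Y_b\|_{L^2}^2+1/M)$. Define the ideal template
$$w_b^*:=r_{q_y+a}\,e(q_y\cdot x).$$
The buckets on the list are distinct, so $\|w^*\|\le1$. Summing the variances and using Parseval's identity with (9), we obtain
$$\mathbb E\|w-w^*\|^2\le3\eta^2,\qquad\mathbb E\|w\|^2\le8.\tag{10}$$

*Step 3.* On each deleted group, $w$ has squared norm at most $g\|w\|^2/M$. At most $n_l(S|U)$ groups have a tracked element of $S$ in their cell $q_y$. By (10), deleting groups causes an expected loss of at most
$$16\,g\,n_l(S|U)/M+6\eta^2.$$
Deleting the packets with $w_\pi=0$ adds at most $3\eta^2$.

*Step 4.* For a listed pair, write $Y_b(z)=r_{q_y+a}e((q_y+a)\cdot z)+R_b(z)$. Then
$$\Phi_\pi(z)=A_\pi\,e(q_y\cdot z)+\sum_{(b,a)\in\pi}\overline{w_b}\,e(-a\cdot z)R_b(z),\qquad|A_\pi|=|\langle w^*_\pi,w_\pi\rangle|.$$
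Put $E_\pi:=\|w_\pi^*\|^2$ and
$$\Delta_\pi:=\|w_\pi-w_\pi^*\|^2+\sum_{(b,a)\in\pi}|w_b|\,\|R_b\|+V_\pi/m.$$

Suppose that $E_\pi>1000\Delta_\pi$. Then $|A_\pi|\ge0.96E_\pi$ and $\|w_\pi\|^2\le1.07E_\pi$. For uniform $z$, the mean square distance between the measurement and $A_\pi e(q_y\cdot z)$ is at most
$$\Delta_\pi^2+1.07E_\pi\Delta_\pi\le0.0011E_\pi^2.$$
The distance therefore exceeds $|A_\pi|/2$ with probability below $0.01$, and the same holds at $z+\tau_i$. Each vote formed with the true lower digits of $q_y$ is thus correct with probability above $3/4$. Consequently, all digits of this phase are correct for $\pi$, except with probability $L\Lambda^{-40}\le\eta$.

It follows that the expected loss in Step 4 is at most $\eta+1000\,\mathbb E\sum_\pi\Delta_\pi$. By (7), $\sum_\pi V_\pi/m\le\eta$. Moreover, $\sum_b\|R_b\|^2\le1$ and $\sum_b|w_b^*|^2\|R_b\|^2\le\mathcal C_0$, so the Cauchy–Schwarz inequality gives
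$$\sum_b|w_b|\,\|R_b\|\le\|w-w^*\|+\sqrt{M\mathcal C_0}.$$
Together with (10), this yields $\mathbb E\sum_\pi\Delta_\pi=\mathcal O(\eta)$.

Summing over the phases and applying (2) and (8), we find that the total expected loss is at most $35\alpha+32H(S|U)/M+\mathcal O(J\eta)=\mathcal O(\alpha)$. □

We now iterate Algorithm 1. The procedure $\mathrm{Refine}(r,U,M,\alpha,\Omega_0)$ starts with $z=0$ and $\Omega=\Omega_0$, and returns $z$ after $\rho$ passes of the following form.

1. Add $\mathrm{Locate}(r-z,U,M,\alpha)$ to $\Omega$.
2. Draw a design of size $\lceil|\Omega|/\alpha\rceil$. Simultaneously for all $\omega\in\Omega$, add the average of $(r-z)(x_i)e(-\omega\cdot x_i)$ to $z_\omega$.

Set $C_3:=C_2+2$ and $\alpha_0:=1/(2C_3)$.

**Lemma 3.2.** *Let $\alpha,U,M$ be as in Proposition 3.1, with $\alpha\le\alpha_0$, and let $|\Omega_0|\le2H$. Then Refine uses $\mathcal O(\alpha^{-2}M\log^4\Lambda+\alpha^{-1}|\Omega_0|\log\Lambda)$ samples, and $z$ has at most $|\Omega_0|+\rho M$ terms. If $S$ satisfies (8) and $\zeta:=\|r_{(S\cup\Omega_0)^c}\|$, then*
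$$\|r-z\|^2\le\zeta^2+Z,\qquad Z\ge0,\qquad\mathbb EZ\le C_3\alpha\,(2\zeta^2+2^{1-\rho}\|r\|^2).$$

*Proof.* The bounds on samples and terms are immediate. Let $r^{(i)}$ be the residual after pass $i$. Outside $S\cup\Omega$ it agrees with $r$, and so has squared norm at most $\zeta^2$ there. Its expected squared norm on $S\setminus\Omega$ is at most $C_2\alpha\,\mathbb E\|r^{(i-1)}\|^2$ by Proposition 3.1. On $\Omega$ it is at most $2\alpha\,\mathbb E\|r^{(i-1)}\|^2$ by Lemma 2.2(ii), since $|\Omega|\kappa\le\alpha$.

Induction gives $\mathbb E\|r^{(i)}\|^2\le2\zeta^2+2^{-i}\|r\|^2$. Now take $Z:=\|r^{(\rho)}_{S\cup\Omega}\|^2$. □

### 3.2 A Table of Amplitudes

One call of Refine reduces the error by a power of $\Lambda$. Repeating it with the full budget until the noise level is reached would introduce the factor $\log\mathrm{SNR}$. To avoid this, we measure the amplitudes once, before their frequencies are known.

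From now on $\|f\|\le1$, and $S$ minimizes $\|f_{S^c}\|$ subject to $H(S)\le H$. For the analysis only, define
$$\sigma:=\max\{\|f_{S^c}\|,\delta\},\qquad\mu:=\sigma/\sqrt H,\qquad T:=\{\omega:|f_\omega|>\mu\}.$$
Since $|S|\le H$,
$$|T|\le2H,\qquad\|f_{T^c}\|^2\le2\sigma^2=2H\mu^2.\tag{11}$$

**Lemma 3.3.** *Using $\mathcal O(H\log^2\Lambda)$ samples and $H\Lambda^{\mathcal O(1)}$ operations, and without knowing $\sigma$, one can compute a hash function $h_0$, a point $x_0$ and a vector $u\in\mathbb C^p$ such that the following hold with probability at least 0.98.*

*(a) There is a set $E\subset T$ with $|E|\le s$ such that $h_0$ is injective on $T\setminus E$ and*
$$|u_{h_0(\omega)}e(-\omega\cdot x_0)-f_\omega|\le6\Lambda^9\mu\qquad\text{for all }\omega\in T\setminus E.$$

*(b) At most $202H$ entries of $u$ exceed $6\Lambda^9\mu$ in modulus.*

*Proof.* Draw a random lattice, with hash function $h_0$, and a uniform $x_0$. Let $X$ and $W$ be the bucket vectors of $f$ and $f_{T^c}$ at $x_0$. Let $E$ consist of those $\omega\in T$ that share their bucket with another element of $T$ or satisfy $|W_{h_0(\omega)}|>\mu$. By (11) and Lemma 2.2, $\mathbb E|E|\le8H^2\kappa=8s\Lambda^{-3}$.

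By Markov's inequality, with probability at least $0.985$ we have $|E|\le s$, $\|X\|\le20$ and $\|W\|^2\le200H\mu^2$. Assume this, and put $K:=202H$. Then $\sum_b\min(|X_b|^2,\mu^2)\le K\mu^2$. Hence $T_0:=\{b:|X_b|>\mu\}$ satisfies
$$|T_0|\le K,\qquad\|X_{T_0^c}\|^2\le K\mu^2.$$
It now suffices to find $u$ with $\|X-u\|_\infty\le5\Lambda^9\mu$.

*Reusable estimates.* Put $Q:=20K$ and
$$F(\xi):=\Big|\frac1Q\sum_{j=0}^{Q-1}e(j\xi/p)\Big|^2,\qquad F(\xi)^\rho=\sum_{|j|<\rho Q}\gamma_j\,e(j\xi/p).$$
For $R\in\mathbb C^p$, write $R^\vee(t):=\sum_bR_be(bt/p)$. In particular, $X^\vee(t)=f(x_0+tv/p)$. For $\lambda\in\mathbb Z_p\setminus\{0\}$ and $t\in\mathbb Z_p$, we estimate $R_b$ by
$$\sum_j\gamma_jR^\vee(t+\lambda j)\,e\big(-b(t+\lambda j)/p\big)=\sum_{b'}F(\lambda(b'-b))^\rho\,e((b'-b)t/p)\,R_{b'}.\tag{12}$$
Again one FFT gives these estimates for all $b$.

Let $(\lambda,t)$ be uniform and fix $b$. We have $0\le F\le1$, $F(0)=1$ and $\sum_\xi F(\xi)=p/Q$, so $\mathbb EF(\lambda\xi)\le1/Q$ for $\xi\ne0$. Thus the following two statements hold together with probability at least $1-4K/Q-K/Q=3/4$.

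- The sum of $F(\lambda(b'-b))$ over $b'\in T_0\setminus\{b\}$ is at most $1/4$. The sum of the $\rho$-th powers is then at most $4^{-\rho}$.
- For $R=X$, the indices $b'\notin T_0\cup\{b\}$ contribute at most $\mu$ in modulus to (12).

Draw $\rho$ pairs $(\lambda,t)$ once and for all, at a cost of $\mathcal O(\rho^2H)$ samples. Call $b$ *good* if both statements hold for a majority of the pairs. Since $p\le2s\Lambda^{16}$, at most $10^{-4}s$ indices are not good, except with probability $\mathcal O(\Lambda^{-24})$.

Consider any vector $\chi$ with
$$\operatorname{supp}\chi\subset T_0,\qquad\|X-\chi\|_\infty\le\nu.\tag{13}$$
For good $b$, the median of (12) for $R=X-\chi$ has error at most $\sqrt2(4^{-\rho}\nu+\mu)$. This holds for all such $\chi$ simultaneously, so the samples may be reused.

*Iteration.* Start with $\chi=0$ and $\nu=20$. While $\nu\ge\delta/\sqrt H$, perform these steps and then halve $\nu$.

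1. Project the medians of (12) for $X-\chi$ onto the disc of radius $\nu$, and add them to $\chi$. Call the result $\chi'$.
2. If $s\ge1$, add to $\chi'$ the median of $\mathcal O(\Lambda)$ new $\lceil s\rceil$-point estimates of $X-\chi'$.
3. Set all entries of modulus at most $\nu/3$ to zero. If the result differs from $\chi$ by more than $2\nu$ in some entry, stop. Otherwise it replaces $\chi$.

Let $u$ be the final $\chi$. There are at most $\Lambda$ iterations, so the second step uses $\mathcal O(s\Lambda^2)=\mathcal O(H)$ samples in total.

Suppose that (13) holds and $\nu\ge\Lambda^9\mu$. Then
$$\|X-\chi'\|^2\le10^{-4}s\,(2\nu)^2+2p\,(2\nu\Lambda^{-9})^2\le s\nu^2/400.$$
By (4), every entry has error at most $\nu/6$ after the second step, except with probability $\Lambda^{-2}$. For $s<1$ this is immediate from the last display. After thresholding, the error is at most $\nu/2$, and every retained index has $|X_b|>\nu/6\ge\mu$. So the update is accepted, and (13) holds with $\nu/2$.

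Hence (13) persists up to the first value $\nu_*<\Lambda^9\mu$. All later updates together move each entry by at most $4\nu_*$, which gives $\|X-u\|_\infty\le5\Lambda^9\mu$. □

### 3.3 Algorithm for Functions with Clustered Frequency Support

Algorithm 2 treats the frequencies in order of decreasing amplitude. Frequencies already found take their amplitudes from the table and pass their digits on to their neighbors. Each round therefore pays essentially only for new cells. Their number is unknown, and we find a sufficient budget by doubling.

---

**Algorithm 2** Sparse FFT for clustered frequency support

**Input:** Function $f$ with $\|f\|\le1$, integer $H$, accuracies $\varepsilon,\delta$.
**Output:** Sparse polynomial $\tilde f$.

1. Compute $h_0,x_0,u$ by Lemma 3.3, and set $\chi:=0$.

2. **For** $\nu=1,\Lambda^{-1},\Lambda^{-2},\dots$, as long as $\nu\ge\delta/\sqrt H$, put $\theta:=\nu\Lambda^{-6}$ and $U:=\operatorname{supp}\chi$, and do the following.

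   (a) For $\omega\in U$, let $\tilde\chi_\omega$ be the projection of $u_{h_0(\omega)}e(-\omega\cdot x_0)$ onto the disc with center $\chi_\omega$ and radius $\nu$. Put $\tilde\chi:=0$ outside $U$ and $r:=f-\tilde\chi$.

   (b) Put $k_\nu:=\lfloor s\rfloor+|\{b:\theta/2<|u_b|\le2\nu\}|$. If $k_\nu=0$, set $z:=0$. Otherwise, for $M=k_\nu,2k_\nu,4k_\nu,\dots$, compute $z:=\mathrm{Refine}(r,U,M,\alpha_0,\emptyset)$ until $z$ passes the following test. Compute the root mean square of $r-z$ on each of $\rho$ new designs of size $200(\rho+1)M$. The test is passed if the median is at most $12\Lambda\theta\sqrt H$.

   (c) Apply Lemma 2.3 to $r-z$, obtaining $z'$. The new $\chi$ consists of the terms of $\tilde\chi+z+z'$ of modulus greater than $2\nu/(3\Lambda)$.

   Leave the loop, keeping the old $\chi$, if the sum of all budgets $M$ would exceed $C_4H$, if the new $\chi$ has more than $2H$ terms, or if it differs from the old one by more than $2\nu$ in some entry.

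3. With $\alpha:=\varepsilon/(300C_3)$, return
$$\tilde f:=\chi+\mathrm{Refine}\big(f-\chi,\emptyset,\lceil2H/\alpha\rceil,\alpha,\operatorname{supp}\chi\big).$$

---

### 3.4 Runtime and Sample Bounds

**Lemma 3.4.** *Let $C_4$ be a sufficiently large absolute constant, and assume the conclusions of Lemma 3.3. With probability $1-\mathcal O(1/\Lambda)$, Step 2 of Algorithm 2 ends with $\|f-\chi\|^2\le\Lambda^{33}\sigma^2$.*

*Proof.* There are at most $\Lambda$ rounds. Call a round *regular* if $\nu\ge\Lambda^{16}\mu$. We show that each regular round is completed and carries the invariant
$$\operatorname{supp}\chi\subset T,\qquad\|f-\chi\|_\infty\le\nu\tag{14}$$
from $\nu$ to $\nu/\Lambda$. The invariant holds initially. In a regular round, $\theta\ge\Lambda^{10}\mu$, so the error in Lemma 3.3(a) is at most $\theta/2$.

*The target set.* Put $\Theta:=\theta\sqrt H$ and
$$S_\nu:=E\cup\{\omega\notin U:|f_\omega|>\theta\}.$$
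The disc in Step 2(a) contains $f_\omega$, so the projection does not increase the error of the table value. Thus $|r_\omega|\le2\nu$ on $T$ and $|r_\omega|\le\theta$ on $T\setminus S_\nu$. By (11),
$$\|r_{S_\nu^c}\|\le2\Theta,\qquad\|r\|^2\le10H\nu^2=10\Lambda^{12}\Theta^2.\tag{15}$$
The elements of $S_\nu\setminus E$ satisfy $\theta<|f_\omega|\le\nu$, so they occupy distinct buckets counted in $k_\nu$. Hence $|S_\nu|\le k_\nu$.

*The total budget.* Let $c_\nu$ count the cells, of all levels, that meet $S$ and in which the largest $|f_\omega|$ with $\omega\in S$ lies in $(\theta,\nu]$. By (14), a cell that avoids $U$ contains no coefficient larger than $\nu$. At most $\sigma^2/\theta^2\le s$ coefficients outside $S$ exceed $\theta$. Therefore
$$H(S_\nu|U)\le c_\nu+2s(L+1).$$
Each cell is counted by $c_\nu$ in at most 6 rounds. Each bucket is counted by $k_\nu$ in at most 7 rounds, and by Lemma 3.3(b) at most $202H$ buckets are counted in regular rounds. Summing over the regular rounds gives
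$$\sum_\nu\big(k_\nu+c_\nu+2s(L+1)\big)=\mathcal O(H).$$

For $k_\nu>0$, let $M_\nu$ be the first budget in the doubling sequence with $\alpha_0M_\nu\ge|S_\nu|+H(S_\nu|U)$. The budgets up to $M_\nu$ add up to at most $2M_\nu$. Their total over the regular rounds is therefore at most $C_4H$ for an absolute constant $C_4$.

*The test.* Condition on $z$, and split $r-z=\psi+\psi'$, where $\psi$ is the restriction to $S_\nu\cup\operatorname{supp}z$. Then $\|\psi'\|\le2\Theta$. Moreover, $\psi$ has at most $k':=(\rho+1)M$ terms, so $\int|\psi|^4\le k'\|\psi\|^4$.

By Lemma 2.2(ii), applied to $|\psi|^2$, the root mean square of $\psi$ on one design is at least $\|\psi\|/2$, except with probability $0.02$. By Markov's inequality, the root mean squares of $\psi'$ and $r-z$ are at most four times their norms, except with probability $1/16$ each. So, except with probability $\Lambda^{-40}$, the median $m_*$ satisfies
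$$m_*\le4\|r-z\|,\qquad\|r-z\|\le2m_*+18\Theta.$$
There are $\mathcal O(\Lambda^2)$ tests, and we may assume that this holds for all of them in regular rounds. A test is then passed whenever $\|r-z\|\le3\Lambda\Theta$, and passing it implies
$$\|r-z\|\le42\Lambda\Theta.\tag{16}$$

At the budget $M_\nu$, Lemma 3.2 and (15) give $\mathbb E\|r-z\|^2\le9\Theta^2$. Thus the doubling ends no later than $M_\nu$, except with probability $\Lambda^{-2}$. If $k_\nu=0$, then $S_\nu=\emptyset$, and (16) follows from (15).

*The update.* By Lemma 2.3 and (16), except with probability $\Lambda^{-2}$,
$$\|r-z-z'\|_\infty\le42\Lambda\theta\sqrt{H/s}=42\nu\Lambda^{-2}\le\nu/(3\Lambda).$$
After thresholding, the error is at most $\nu/\Lambda$, and every retained frequency has $|f_\omega|>\nu/(3\Lambda)\ge\mu$. So (14) holds for the next round, and no stopping condition applies.

Consequently, (14) holds at the first value $\nu_*<\Lambda^{16}\mu$. By the stopping conditions, later rounds move each coefficient by at most $4\nu_*$ in total and leave at most $2H$ terms. With (11) we conclude that
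$$\|f-\chi\|^2\le4H(5\nu_*)^2+2\sigma^2\le\Lambda^{33}\sigma^2.\qquad\square$$

We can now prove the main result.

**Theorem 3.5.** *Let $N\ge2$ be a power of 2, $d\ge1$, $1\le H\le2N^d$ and $\varepsilon,\delta\in(0,1)$. Let $f$ be a trigonometric polynomial with frequencies in $\{0,\dots,N-1\}^d$ and $\|f\|\le1$, which can be evaluated anywhere on $\mathbb T^d$. With probability at least 0.95, Algorithm 2 returns $\tilde f$ with*
$$\|f-\tilde f\|\le(1+\varepsilon)\min_{H(S)\le H}\|f_{S^c}\|+\delta.$$
*In every run it uses*
$$\mathcal O\big(\varepsilon^{-3}H\log^4\Lambda\big)$$
*adaptively chosen samples and $H\Lambda^{\mathcal O(1)}$ arithmetical operations, and $\tilde f$ has $\mathcal O(\varepsilon^{-1}H\log\Lambda)$ terms. Here $\Lambda\asymp d\log N+\log(1/\delta)+1/\varepsilon$, and all constants are absolute.*

*Proof.* Step 1 uses $\mathcal O(H\log^2\Lambda)$ samples. The budgets in Step 2 add up to at most $C_4H$, so all calls of Refine and all tests in that step use $\mathcal O(H\log^4\Lambda)$ samples. The calls of Lemma 2.3 use $\mathcal O(s\Lambda^5)=\mathcal O(H)$ samples. Step 3 uses $\mathcal O(\varepsilon^{-3}H\log^4\Lambda)$ samples by Lemma 3.2, which also bounds the number of terms. There are $\Lambda^{\mathcal O(1)}$ subroutine calls, each of cost $H\Lambda^{\mathcal O(1)}$.

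By Lemmas 3.3 and 3.4, Step 3 starts with $\|f-\chi\|^2\le\Lambda^{33}\sigma^2$ with probability at least $0.97$. The set $S$ satisfies (8) for the budget $\lceil2H/\alpha\rceil$. Outside $S\cup\operatorname{supp}\chi$ the residual equals $f$, so $\zeta\le\|f_{S^c}\|$ in Lemma 3.2. That lemma yields
$$\|f-\tilde f\|^2\le\|f_{S^c}\|^2+Z,\qquad\mathbb EZ\le3C_3\alpha\sigma^2=\varepsilon\sigma^2/100.$$
With conditional probability at least $0.99$ we have $Z\le\varepsilon\sigma^2$. Then $\|f-\tilde f\|^2\le(1+\varepsilon)\|f_{S^c}\|^2+\delta^2$, which implies the claim. □

## 4 Examples and Optimality

The bound can be expressed by distances between frequencies alone. For $S\subset I$, define the *gap length*
$$\Gamma(S):=\min_{\mathcal T}\sum_{\{\omega,\omega'\}\in\mathcal T}\log_2\big(2\|\omega-\omega'\|_1\big),$$
where $\mathcal T$ runs over the spanning trees on the vertex set $S$.

**Corollary 4.1.** *Let $f,\varepsilon,\delta$ be as in Theorem 3.5, and let $\Gamma\ge0$ be given. With $\mathcal O(\varepsilon^{-3}d(\Gamma+\log N)\log^4\Lambda)$ adaptive samples and $(\Gamma+1)\Lambda^{\mathcal O(1)}$ operations, one can compute $\tilde f$ such that, with probability at least 0.9,*
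$$\|f-\tilde f\|\le(1+\varepsilon)\min_{\Gamma(S)\le\Gamma}\|f_{S^c}\|+\delta.$$

*Proof.* Let $S$ attain the minimum. Multiply $f$ by $e(\xi\cdot x)$ for a uniform $\xi\in I$, and replace $N$ by $2N$. For $2^t\le N$, a tree edge of $\ell^1$-length $D$ joins different dyadic cubes of side $2^t$ with probability at most $\min(1,D2^{-t})$. The sum of these probabilities over $t$ is at most $3\log_2(2D)$.

The number of cubes of side $2^t$ that meet $S+\xi$ is at most one more than the number of such edges. It also bounds the number of occupied cells on each of the levels $td,\dots,td+d-1$. Hence
$$\mathbb EH(S+\xi)\le1+d\,(\log_2(2N)+3\Gamma).$$
Apply Theorem 3.5 with $H$ equal to 20 times this bound, rounded up and capped at $2(2N)^d$, and use Markov's inequality. □

The table in §1 follows from these estimates.

- For $n$ intervals of total length $K$, we have $\Gamma(S)\le K+n\log_2(2N)$.
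- For $k$ frequencies inside $n$ intervals of length $B$, concavity of the logarithm gives $\Gamma(S)=\mathcal O(k\log(2+nB/k)+n\log N)$.
- For $n$ nearest-neighbor connected sets of total size $k$, we have $\Gamma(S)\le k+n\log_2(2dN)$.
- For a translate of $\{\sum_{i<m}b_iG^i:b_i\in\{0,1\}\}$, with an integer $G\ge3$ and $k=2^m$, there are $2^{m-1-i}$ gaps of size at most $G^i$ for each $i<m$. Hence $\Gamma(S)=\mathcal O(k\log G)$.

The last example cannot be reduced to a result on intervals. For $G=4$, an interval of length $B$ contains $\mathcal O(\sqrt B)$ points of the set. Even at the ideal price of $B+\log N$ samples per interval, every cover therefore costs $\Omega(k\sqrt{\log N})$, whereas $\Gamma(S)=\mathcal O(k)$.

A dimension argument shows that the dependence on $H$ cannot be improved.

**Proposition 4.2.** *Let $2L\le H\le N^d$ and $\delta\le1/4$. Every algorithm with the error guarantee of Theorem 3.5 needs more than $H/32$ samples in the worst case.*

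*Proof.* Choose a power of two $k$ with $H/8<k\le H/4$. (For $H<4$ the claim only says that one sample is needed.) A cell with $k$ elements has description length at most $2k+L\le H$. Let $f$ be uniform on the unit sphere of the functions supported on this cell, and fix the random choices of an algorithm that takes at most $k/4$ samples.

By rotation invariance, the component of $f$ in the span of the sampling functionals has expected squared norm at most $1/4$. Given the samples, the orthogonal component is symmetrically distributed. It has norm at least $1/2$ with probability at least $2/3$. The error is therefore at least $1/2>\delta$ with probability at least $1/3$, a contradiction. □

## 5 Conclusion

We have shown that, for fixed $\varepsilon$ and up to a doubly logarithmic factor, stable Fourier recovery needs only as many adaptive samples as there are bits in the dyadic description of the support. This holds in every dimension and with nearly linear runtime. The result is asymptotic: the powers of $\Lambda$ in the runtime have not been optimized, and we make no claim about practical performance. It remains open whether the factor $\log^4\Lambda$ can be removed, and whether the same bound holds when only samples on the Nyquist grid are available.
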